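# Self-Directed Learning of Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a self-directed learner whose instances are the elements of a finite group $G$ and whose target is an unknown subgroup. Goldman and Sloan showed, in effect, that one mistake suffices when $G$ is cyclic. We determine the optimal mistake bound for every finite group up to an absolute constant factor. It is $\Theta(r)$, where $r$ is the least number such that every subgroup of $G$ can be generated by $r$ elements. For nilpotent groups the bound is exactly $r$. For solvable groups it is $r$ or $r+1$, and we give a group for which the extra mistake is unavoidable. It follows that the conjecture of Goldman and Sloan on intersection-closed classes, although false in general, holds up to a constant factor for the subgroups of any finite group.

## 1 Introduction

A self-directed learner chooses the order in which it classifies the instances, and it pays only for wrong predictions. Goldman and Sloan [9] observed that such a learner can identify the multiples of an unknown integer with a single mistake. These concepts are the subgroups of a cyclic group. We ask what happens in other groups: which property of a finite group determines the cost of learning one of its subgroups?

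The answer is the *(Prüfer) rank* $\mathrm{rk}(G)$, the least $r$ such that every subgroup of $G$ can be generated by $r$ elements. Writing $\mathrm{SDC}(G)$ for the optimal mistake bound, we prove

$$
\begin{array}{ll}
\mathrm{SDC}(G)=\mathrm{rk}(G) & \text{if } G \text{ is nilpotent,}\\
\mathrm{rk}(G)\le \mathrm{SDC}(G)\le \mathrm{rk}(G)+1 & \text{if } G \text{ is solvable,}\\
\mathrm{rk}(G)\le \mathrm{SDC}(G)\le c\cdot\mathrm{rk}(G) & \text{for every finite } G,
\end{array}
$$

where $c$ is an absolute constant. Only the last upper bound uses the classification of finite simple groups.

Section 2 motivates the problem, Section 3 contains the definitions, and Section 4 reviews earlier work. We prove the lower bound in Section 5. In Section 6 we treat solvable and nilpotent groups, and in Section 7 arbitrary groups. Section 8 closes with some open problems.

## 2 Motivation

### 2.1 Example: multiples

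The subgroups of $\mathbf Z/M$ are the sets of multiples of the divisors of $M$. Their VC-dimension is the number of distinct primes dividing $M$, so an adversary who orders the instances can force many mistakes. The learner of [9] queries $1,2,3,\ldots$ and predicts that each is negative. Its first mistake is a generator of the target.

This one mistake settles every prime and every power of every prime. We need the same economy in general. Learning the factors of a normal series one after another will not do, since the length of the series is not bounded in terms of the rank.

### 2.2 Spanning sets

Goldman and Sloan explain their small mistake bounds by means of *spanning sets*, which are sets of positive instances whose most specific consistent concept is the target. If every concept in $C$ is spanned by $I(C)$ instances, and the positive instances already seen can always be extended to such a set, then $I(C)$ mistakes suffice. They conjectured that this applies to all intersection-closed classes, and hence that $\mathrm{SDC}(C)\le\mathrm{VCD}(C)$ for these classes.

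For subgroups, spanning sets are generating sets, and $I(C)$ is the rank. However, a given element of a group need not belong to any smallest generating set. The learner must avoid such elements without knowing which group it is generating.

## 3 Preliminary Definitions

The learner knows a finite group $G$, and the target is a subgroup $H\le G$. In each trial the learner selects a new element, predicts whether it lies in $H$, and is told the answer. The session ends when $H$ is determined. We define $\mathrm{SDC}(G)$ as the least worst-case number of mistakes of a deterministic learner. As in the mistake-tree formulation in [9], computation is not restricted.

For $K\le U$, let $d(U|K)$ be the least number of elements that generate $U$ together with $K$, and let $d(U)=d(U|1)$. Thus $\mathrm{rk}(G)=\max_{U\le G}d(U)$. Rank does not increase on passing to subgroups or quotients, and $\mathrm{rk}(G)\le \mathrm{rk}(N)+\mathrm{rk}(G/N)$. We write $Z(L)$, $L'$ and $\mathrm{Rad}(L)$ for the center, the derived subgroup and the largest solvable normal subgroup of $L$. The order of a Sylow $p$-subgroup of $L$ is $|L|_p$.

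A *probe* of an ordered list of elements returns the first one that lies in $H$, and *fails* if there is none. The learner performs a probe by going down the list, predicting negative on new instances and recalling the labels of old ones. A successful probe costs at most one mistake, and a failed probe costs nothing.

Let $\mathrm{pr}(G)$ be the least worst-case number of successful probes needed to obtain generators of $H$. A final failed probe confirms that they generate $H$, so $\mathrm{SDC}(G)\le \mathrm{pr}(G)$.

If $B\trianglelefteq A\le G$, then *learning $H$ in $A/B$* means finding elements of $H\cap A$ that generate $(H\cap A)B/B$. This takes at most $\mathrm{pr}(A/B)$ successful probes, since a list of cosets can be probed one coset after another. Once $H$ has been learned in every factor of a normal series, the elements found generate $H$. Hence

$$\mathrm{pr}(G/N)\le \mathrm{pr}(G)\le \mathrm{pr}(G/N)+\mathrm{pr}(N),$$

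where the first inequality comes from running a strategy for $G$ on the preimage of the target.

## 4 Previous Work

Self-directed learning was introduced by Goldman, Rivest, and Schapire [8] and developed by Goldman and Sloan [9]. Ben-David and Eiron [2] refuted the conjecture on intersection-closed classes. Kuhlmann [17] showed that for such classes the mistake bound is not bounded by any function of the VC-dimension. Devulapalli and Hanneke [5] characterize the mistake bound of an arbitrary class by a game, which must then be analyzed class by class.

Helmbold, Sloan, and Warmuth [14, 15] studied the on-line learner that predicts with the closure of the positive examples, and applied it to integer lattices and other groups. Its mistakes are bounded by the length of a chain of subgroups, which is unbounded even at rank one. We know of no earlier treatment of general finite groups in the self-directed model.

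The closest results come from group theory. If all Sylow subgroups of a group can be generated by $s$ elements, then the group can be generated by $s+1$. This is due to Kovács [16] for solvable groups and to Guralnick [11] and Lucchini [20] in general. Lucchini [21] and Lucchini and Moscatiello [22] showed that fewer than $s+3$ random elements suffice on average. This bounds the expected number of mistakes of a randomized learner, but it does not give one strategy that succeeds on all targets.

We borrow the counting of complements in Section 6 from Gaschütz [7], and the weights in Section 7.3 from Littlestone and Warmuth [19]. The use of envelopes in Section 7.4 was suggested by Larsen and Pink [18]. Fourth tensor powers are a familiar way to detect decompositions of a linear group [12].

## 5 A Lower Bound

The following argument works for spanning sets in any intersection-closed class, and we do not claim it as new (compare [2, 17]).

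**Theorem 1** *If all subgroups between $K$ and $U$ are consistent with the answers given so far, then the adversary can force $d(U|K)$ further mistakes. In particular, $\mathrm{SDC}(G)\ge \mathrm{rk}(G)$.*

**Proof:** We use induction on the number of unqueried instances. Let $d=d(U|K)\ge1$, and let $x$ be the next query. If $x\notin U$, answer negative. If $x\in U$ and $d(U|\langle K,x\rangle)=d$, answer positive and replace $K$ by $\langle K,x\rangle$.

Otherwise $U=\langle K,x,y_2,\ldots,y_d\rangle$ for some $y_2,\ldots,y_d$. The group $U_0=\langle K,y_2,\ldots,y_d\rangle$ omits $x$ and satisfies $d(U_0|K)=d-1$. The adversary contradicts the prediction and continues with the pair $(\langle K,x\rangle,U)$ or the pair $(K,U_0)$. ■

## 6 Solvable Groups

### 6.1 The algorithm

Let $G$ be solvable, and fix a chief series $G=G_0>G_1>\cdots>G_n=1$. Each $V_i=G_{i-1}/G_i$ is a vector space over a prime field. For $L\le G$ put

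$$L[i]=(L\cap G_{i-1})G_i/G_i .$$

This is an $L$-submodule of $V_i$, and $|L|=\prod_i|L[i]|$.

Let $0=F_0<F_1<\cdots$ be a composition series of a module. A submodule $X$ *covers factor $j$* if $X\cap F_j\not\subseteq F_{j-1}$. Its *score* is the sum of $2^j$ over the factors it covers. The factors above $j$ that $X$ covers depend only on $X+F_j$, and their number is the composition length of $(X+F_j)/F_j$. In particular, the score increases under strict inclusion, and every submodule of $F_j$ scores less than every submodule not contained in $F_j$.

The algorithm is shown in Figure 1. We abbreviate $\langle K,x\rangle$ to $K_x$. Since $G_{i-1}$ acts trivially on $V_i$, the set of $K_x$-submodules of $V_i$ depends only on the coset $xG_{i-1}$.

> 1. Set $K=1$. For each $i$, store any composition series of $V_i$ as a $K$-module.
> 2. For each $i$, let $(F_j)$ be the stored series. For each coset $xG_{i-1}$, choose a $K_x$-composition series of $V_i$ that includes, for every $j$, the largest $K_x$-submodule contained in $K[i]+F_j$. Let $\sigma_i(x)$ be the score of $K_x[i]$ in this series.
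> 3. Probe $G\setminus K$ in decreasing lexicographic order of $(\sigma_1(x),\ldots,\sigma_n(x))$. If the probe fails, output $K$.
> 4. If it returns $x$, replace $K$ by $K_x$, store the series chosen for $x$, and go to step 2.

Figure 1: Learning a subgroup of a solvable group.

Suppose that $K\ne H$, and let $x$ have the largest score vector in $H$. Multiplying $x$ by an element of $G_{i-1}$ changes neither $\sigma_1,\ldots,\sigma_{i-1}$ nor the series chosen in $V_i$. Therefore

$$\sigma_i(xv)\le\sigma_i(x)\qquad\text{for all } i \text{ and all } v\in H\cap G_{i-1}. \tag{1}$$

If $x$ were in $K$, then any $v$ representing an element of some $H[i]\setminus K[i]$ would violate (1). So the maximum is attained outside $K$, and the element returned in step 3 satisfies (1).

### 6.2 The mistake bound

**Theorem 2** *On target $H$, the algorithm makes at most $1+\max_P d(P)$ successful probes, where $P$ ranges over the Sylow subgroups of $H$. If $G$ is nilpotent, it makes exactly $d(H)$. Thus $\mathrm{pr}(G)\le \mathrm{rk}(G)+1$ for solvable $G$, and $\mathrm{SDC}(G)=\mathrm{rk}(G)$ for nilpotent $G$.*

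**Proof:** Let $1=K_0<K_1<\cdots<K_m=H$ be the successive values of $K$, with $m\ge1$. Choose a prime $p$ dividing $|H:K_{m-1}|$. Choose Sylow $p$-subgroups $P_t$ of $K_t$ with $P_0\le\cdots\le P_m=P$.

Let $\Lambda_t$ be the space of restrictions to $P_t$ of the homomorphisms $P\to\mathbf F_p$ that vanish on $P_{t-1}$. By the Burnside basis theorem,

$$\sum_{t=1}^m\dim\Lambda_t=\dim\mathrm{Hom}(P,\mathbf F_p)=d(P).$$

We show that each $t$ with $1\le t<m$ contributes a dimension to either $\Lambda_t$ or $\Lambda_{t+1}$.

Fix such a $t$. Since $p$ divides $|H:K_t|$, there is a least $i$ for which $V_i$ is a $p$-group and $K_t[i]\ne H[i]$. We work modulo $G_i$, and put $N=H[i]$ and $W=K_t[i]$. By the choice of $i$, the index $|H:K_tN|$ is prime to $p$. Hence $P=P_tN$.

Let $(F_j)$ be the series of $V_i$ stored with $K_t$, and let $j$ be the highest factor covered by $N$ but not by $W$. Put

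$$A_t=F_j/F_{j-1},\qquad Y=N\cap F_j,\qquad Y_0=N\cap F_{j-1},\qquad N_0=W+Y_0 .$$

Then $N=W+Y$, $\;W\cap Y\subseteq Y_0$, and $N_0=N\cap(W+F_{j-1})$. Both $Y/Y_0$ and $N/N_0$ are isomorphic to the simple $K_t$-module $A_t$.

*Claim 1. If $K_t$ acts trivially on $A_t$, then some nonzero member of $\Lambda_t$ extends to a homomorphism $K_t\to\mathbf F_p$.*

Write $K=K_{t-1}$ and $K_t=K_x$, where $x$ is the element returned by the probe. Here $|Y/Y_0|=p$, and

$$K_tY/Y_0=\overline{K_t}\times Y/Y_0,$$

where the bar denotes the image. Take $v\in Y\setminus Y_0$. Since $K_{xv}Y=K_tY$, the modules $K_{xv}[i]$ and $W$ cover the same factors above $j$. By (1), $K_{xv}[i]$ does not cover factor $j$.

The image of $K_{xv}$ is therefore a second complement to $Y/Y_0$ in the direct product. It is the graph of a homomorphism $\chi:\overline{K_t}\to Y/Y_0\cong\mathbf F_p$ that vanishes on $K$ but not on $x$. Projection onto $\overline{K_t}$ extends $\chi$ to $K_tY=K_tN$, which contains $P$. Thus $\chi|_{P_t}\in\Lambda_t$. This restriction is nonzero because $P_t$ is a Sylow $p$-subgroup of $K_t$.

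*Claim 2. If $K_t$ acts nontrivially on $A_t$, then some member of $\Lambda_{t+1}$ does not extend to a homomorphism $K_{t+1}\to\mathbf F_p$.*

Now write $K=K_t$ and $K_{t+1}=K_x$. Let $C$ be the largest $K_x$-submodule contained in $W+F_{j-1}$. By step 2, it is a term of the series used to compute $\sigma_i(x)$. Put $D=N\cap C\subseteq N_0$ and $M=N/D$.

Suppose that $K_{xv}[i]\subseteq C$ for all $v\in N$. Then in $K_xN/D$ the image of each $K_{xv}$ is a complement to $M$ containing $\overline K$. A complement contains only one element of the coset $xM$, so we obtain $|M|$ distinct complements.

Fix one of them, $Q$. The complements containing $\overline K$ correspond to the 1-cocycles $Q\to M$ that vanish on $\overline K$. Since $|Q:\overline K|$ is prime to $p$, restriction $H^1(Q,M)\to H^1(\overline K,M)$ is injective. Each of these cocycles is therefore the coboundary of an element of $M$, and that element is fixed by $K$. So $K$ fixes all $|M|$ elements of $M$. This is impossible, because $A_t$ is a quotient of $M$.

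Hence some $K_{xv}[i]$ is not contained in $C$. By (1), neither is $X=K_x[i]$. The definition of $C$ now gives $X\not\subseteq N_0$, and so $X+N_0=N$.

The subgroup $P_tN_0$ meets $N$ in $N_0$, so it is proper in $P$. Choose a nonzero homomorphism $\lambda:P\to\mathbf F_p$ that vanishes on it. Then $\lambda$ is nonzero on $N$, and hence on $X\le P_{t+1}$.

Suppose that $\lambda|_{P_{t+1}}$ extends to $K_{t+1}$. The extension is well defined modulo $G_i$, since it vanishes on a Sylow $p$-subgroup of $K_{t+1}\cap G_i$. Then $\lambda|_X$ is invariant under conjugation by $K$. Thus $X/(X\cap N_0)\cong A_t$ has a nonzero trivial quotient, a contradiction. This proves Claim 2.

When both claims contribute to the same space, their contributions are linearly independent, since one extends and the other does not. Summing over $t$ gives $d(P)\ge m-1$.

If $G$ is nilpotent, its chief factors are central. Claim 1 then gives $\Lambda_t\neq0$ for all $t<m$. Also $\Lambda_m\ne0$, since $P_{m-1}\ne P$. As $P$ is a quotient of $H$, we obtain $m\le d(P)\le d(H)\le m$. ■

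Taking $H=G$ recovers the theorem of Kovács. Thus his bound can be achieved even when the group to be generated is unknown.

### 6.3 The extra mistake

**Theorem 3** *There is a solvable group $G$ with $\mathrm{rk}(G)=2$ and $\mathrm{SDC}(G)=3$.*

**Proof:** Let $Q=(\mathbf Z/5)^2$, and let $Q_1,\ldots,Q_6$ be its subgroups of order 5. Choose distinct primes $p_i\equiv1\pmod 5$ and characters $\chi_i:Q\to\mathbf F_{p_i}^\times$ with kernel $Q_i$. Let $P_i=\langle a_i,b_i\rangle$ be the nonabelian group of order $p_i^3$ and exponent $p_i$, and put $c_i=[a_i,b_i]$. Let $Q$ act on $\langle a_i\rangle,\langle b_i\rangle,\langle c_i\rangle$ through $\chi_i,\chi_i^2,\chi_i^3$. Define $G=(\prod_iP_i)\rtimes Q$.

We first check the rank. Every subgroup is conjugate to some $(\prod_i L_i)R$, where $R\le Q$ and each $L_i\le P_i$ is $R$-invariant. Each group $L_iR$ can be generated by two elements:

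- If $R\le Q_i$, it is a direct product of 2-generated groups of coprime orders.
- Otherwise write $R=\langle q,q_0\rangle$ with $q\notin Q_i$ and $q_0\in Q_i$. The eigenvalues of $q$ on the Frattini quotient of $L_i$ are distinct. If $u\in L_i$ has a nonzero component in each eigenspace, then $q$ and $uq_0$ generate $L_iR$.

By Gaschütz's lemma [6], a generating pair of a quotient of a 2-generated finite group lifts to a generating pair of the group. Lift one generating pair of $R$ to every $L_iR$, and combine the lifts coordinatewise. The resulting pair generates a group that maps onto each $L_iR$, so by coprimality it generates $(\prod_i L_i)R$. Hence $\mathrm{rk}(G)=2$.

Now put $N_i=\langle b_i,c_i\rangle$ and $U=(\prod_iN_i)Q$. The adversary answers negative outside the conjugates of $U$, and waits for the first query $x\ne1$ that lies in one of them. By symmetry assume $x\in U$. The adversary contradicts the prediction on $x$.

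If $x$ is declared negative, choose $j$ with $x\notin N_j$. Theorem 1, applied to the pair $(1,N_j)$, gives two more mistakes.

If $x$ is declared positive, write $x=u_1\cdots u_6q$ with $u_j\in N_j$ and $q\in Q$. Choose $i$ with $q\in Q_i$. Conjugation by a power of $a_i$ changes only $u_i$. It takes $x$ to some $y\in U$ whose $i$th coordinate lies in $L$, where $L$ is $\langle b_i\rangle$ or $\langle c_i\rangle$. Then $y$ lies in the normal subgroup $(L\prod_{j\ne i}N_j)Q_i$ of $U$, and the quotient is nonabelian of order $5p_i$. So $d(U|\langle y\rangle)=2$. Conjugating back and applying Theorem 1 again gives two more mistakes.

Theorem 2 supplies the matching upper bound. ■

## 7 Arbitrary Finite Groups

**Theorem 4** *There is an absolute constant $c$ such that $\mathrm{SDC}(G)\le\mathrm{pr}(G)\le c\cdot \mathrm{rk}(G)$ for every finite group $G$.*

We first reduce to a product of simple groups. We then work on all of its factors at once, until the target is confined to a group in which the remaining work is easy. All implied constants are absolute.

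### 7.1 Facts about simple groups

**(F1)** A nonabelian finite simple group has even order and a solvable outer automorphism group [10].

**(F2)** Let $S$ be a nonabelian finite simple group of rank at most $r$. Then one of the following holds.

- (a) All chains of subgroups of $S$ have length $O(r)$.
- (b) For some prime $p$, $S$ is the quotient of a finite group $\tilde S\le \mathrm{GL}_n(\overline{\mathbf F}_p)$ by its scalars, where $n^2=O(r)$ and $\log_p|\tilde S|_p=O(r)$.

Case (a) covers the groups of bounded order. It also covers $\mathrm{Alt}(k)$, whose rank is at least $\lfloor k/3\rfloor$ and whose chains are shorter than $2k$ [1]. Case (b) covers a group of Lie rank $a$ over a field of order $p^e$. Such a group has a faithful projective representation of degree $O(a)$ in characteristic $p$, a Sylow subgroup of order $p^{O(ea^2)}$, and an elementary abelian subgroup of order $p^{\Omega(ea^2)}$ [10, Chapters 2 and 3].

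**(F3)** (Collins [3].) Let $L\le \mathrm{GL}_n(\overline{\mathbf F}_p)$ be finite, with no nontrivial normal $p$-subgroup. Then $L$ has a normal subgroup $D$ of index at most $J(n)=(2n)^{O(n)}$ such that $D/Z(D)$ is a direct product, possibly empty, of simple groups of Lie type in characteristic $p$.

Here $D'$ is a product of commuting quasisimple groups, called its *components*. Every normal subgroup $X$ of $D$ equals $Z(X)X'$, and $X'$ is the product of the components contained in $X$.

**(F4)** (Tits's lemma [24, (1.6)].) In a simple group of Lie type in characteristic $p$, a proper subgroup containing a Sylow $p$-subgroup has a nontrivial normal $p$-subgroup. For $\mathrm{Sp}_4(2)'$, $G_2(2)'$, ${}^2G_2(3)'$ and ${}^2F_4(2)'$ this can be read from [4].

### 7.2 Reduction to products of simple groups

The *socle* of $U/\mathrm{Rad}(U)$ is the product of its minimal normal subgroups. It is a direct product $\Sigma_1\times\cdots\times\Sigma_k$ of nonabelian simple groups, and $k\le\mathrm{rk}(U)$ by (F1). Call $K\le U$ *ample* if it induces every inner automorphism on each minimal normal subgroup of $U/\mathrm{Rad}(U)$.

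**Lemma 5** *Let $\mathrm{rk}(U)\le r$. Then $\mathrm{pr}(U)\le 3r+2+\mathrm{pr}(\Sigma_1\times\cdots\times\Sigma_k)$. If the learner knows that $K\le H\le U$ with $K$ ample, then $4r+2$ further successful probes suffice.*

**Proof:** Let $R=\mathrm{Rad}(U)$, let $S/R$ be the socle, and let $U_1$ be the kernel of the action of $U$ on $\{\Sigma_1,\ldots,\Sigma_k\}$. The group $U_1/S$ embeds in $\prod_i\mathrm{Out}(\Sigma_i)$. So $U_1/S$ and $R$ are solvable, and each costs at most $r+1$ by Theorem 2.

The quotient $U/U_1$ is a permutation group of degree $k$, and such a group costs at most $k$. For $i=k,\ldots,1$, repeatedly probe the pointwise stabilizer of $\{1,\ldots,i-1\}$, omitting the subgroup generated so far. The members of the target that also fix $i$ are already known. Each success therefore moves $i$ out of its current orbit and reduces the number of orbits. This proves the first statement.

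Now let $K$ be ample and $K\le L\le U$. The projection of $X_L=(L\cap S)R/R$ to $\Sigma_i$ is invariant under inner automorphisms, so it is trivial or all of $\Sigma_i$. By Scott's lemma [23, p. 328], a subgroup with this property is a direct product of full diagonal subgroups on disjoint blocks of coordinates.

A proper inclusion between two such subgroups increases the number of blocks. To see this, project onto one coordinate from each block of the larger subgroup. Hence $X_L$ can grow at most $k$ times. The learner finishes by repeatedly probing $S\setminus LR$, where $L$ is generated by $K$ and the elements found. ■

### 7.3 Learning many images at once

An *envelope rule* $T$ assigns to a group $L$ a group $T(L)\ge L$. A chain $L_0<\cdots<L_m$ *escapes* $T$ if $L_{t+1}\not\le T(L_t)$ for every $t<m$.

**Lemma 6** *Let $\pi_1,\ldots,\pi_k$ be known homomorphisms on a group containing $H$, and let $K\le H$ be known. Suppose that every chain between $\pi_j(K)$ and $\pi_j(H)$ that escapes the rule $T_j$ has length at most $\ell$. With $O(1+\ell+\log k)$ successful probes, the learner can enlarge $K$ within $H$ and find groups $L_j\le\pi_j(K)$ such that $\pi_j(H)\le T_j(L_j)$ for all $j$.*

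**Proof:** Start with $L_j=\pi_j(K)$ and weights $w_j=1$. The *gain* of $x$ is the total weight of the indices $j$ with $\pi_j(x)\notin T_j(L_j)$. Probe the elements of positive gain in decreasing order of gain, and stop if the probe fails. If it returns $x$, add $x$ to $K$. For each $j$ that contributed to the gain, set $L_j=\pi_j(K)$ and halve $w_j$. Then repeat.

Call $j$ *open* if $\pi_j(H)\not\le T_j(L_j)$, and let $w$ be the total open weight. An index that is not open is never updated. An open index contributes to the gain of at least half the elements of $H$, since the other elements form a proper subgroup. The returned element thus has gain at least $w/2$, and $w$ falls to at most $3w/4$. Initially $w\le k$, and every weight stays at least $2^{-\ell}$. ■

### 7.4 Irreducible linear groups

In this section $V$ has dimension $n$ over $F=\overline{\mathbf F}_p$, and $L\le\mathrm{GL}(V)$ is finite and irreducible. In particular, $L$ has no nontrivial normal $p$-subgroup.

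An *invariant algebra* is a unital subalgebra of $\mathrm{End}(V)$ normalized by $L$. Let $\mathcal E(L)$ be the space of linear maps $\mathrm{End}(V)\to\mathrm{End}(V)$ that commute with conjugation by $L$. Put $h=1+2\lg n$.

**Lemma 7**

*(a) A chain of invariant algebras has at most $h$ members.*

*(b) $\dim\mathcal E(L)\le n^2$.*

*(c) If $L\le L^+$ and $\mathcal E(L)=\mathcal E(L^+)$, then $L$ and $L^+$ have the same invariant algebras.*

**Proof:** An invariant algebra $B$ is semisimple, because $\mathrm{rad}(B)V$ is a proper $L$-submodule. By Schur's lemma, $L$ is transitive on its primitive central idempotents. Thus $B\cong M_a(F)^b$ for some $a$ and $b$.

For (a), let $B\subsetneq B_1$ be invariant. By transitivity, $e(B_1/B)\neq0$ for each of the $b$ idempotents $e$. Each of these spaces is a $B$-bimodule, so it has dimension at least $a^2$. Hence $\dim B_1\ge2\dim B$.

For (b), note that $\mathcal E(L)\cong\mathrm{Hom}_L(V,V\otimes V\otimes V^*)$. Since $V$ is irreducible, this space has dimension at most $n^3/n$.

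For (c), choose matrix units $e^s_{uv}$ in the simple factors of $B$, and define

$$\theta(X)=\sum_{s,u,v}e^s_{uv}Xe^s_{vu}.$$

This map does not depend on the choice of matrix units, so it lies in $\mathcal E(L)$. Its image is the centralizer of $B$. Therefore $L^+$ normalizes this centralizer, and also the double centralizer, which is $B$. ■

**Lemma 8** *One can assign to each such $L$ a normal subgroup $E(L)$ and a group $N(L)\le\mathrm{GL}(V)$ normalized by $L$, with the following properties.*

*(a) $E(L)$ is a product of commuting quasisimple groups. It is normal in $N(L)$, and its centralizer in $N(L)$ is abelian.*

*(b) If $L_0<\cdots<L_m$ all have the same invariant algebras and the chain escapes $T(L)=L\,N(L)$, then $m=O(n^2+\log_p|L_m|_p)$.*

**Proof:** Let $J=J(n)$. We make the following definitions.

- $E=E(L)$ is the derived subgroup of the intersection of all normal subgroups of $L$ of index at most $J$.
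- $A=A(L)$ is the intersection of the algebras $\mathrm{span}\,C_D(E)$ over all $D\trianglelefteq L$ of index at most $J^h$.
- $B=B(L)$ is the algebra generated by $A$ and $E$, and $\iota(L)=|L:L\cap B|$.
- $N(L)$ is the normalizer of $E$ in the group of units of $B$.

Start with the subgroup given by (F3). As long as its derived subgroup is larger than $E$, intersect it with a normal subgroup of index at most $J$ that omits one of its components. Each step strictly reduces the span of the derived subgroup, since the lost component is nonabelian and commutes with the new span. By Lemma 7(a), we reach $D_0\trianglelefteq L$ with

$$|L:D_0|\le J^h,\qquad D_0=Z(D_0)E .$$

It follows that $A\subseteq\mathrm{span}\,Z(D_0)$, so $A$ is central in $B$. An element of $B$ that commutes with $E$ is then central in $B$ as well. This proves (a).

By Lemma 7(a) again, $A$ is the intersection of at most $h$ of the algebras that define it. So $A\supseteq C_{D_1}(E)$ for some $D_1\trianglelefteq L$ of index at most $J^{h^2}$. Then $L\cap B$ contains $(Z(D_0)\cap D_1)E$, and

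$$\iota(L)\le J^{h^2+h}. \tag{2}$$

Now let $L\le L^+$. A normal subgroup of $L^+$ meets $L$ in a normal subgroup of no larger index. This has three consequences.

1. $E(L)\le E(L^+)$.
2. If $E(L)$ and $E(L^+)$ have the same span, then $A(L)\subseteq A(L^+)$.
3. If moreover $A(L)=A(L^+)$, then $B$ is the same for both groups and $\iota(L)$ divides $\iota(L^+)$. Equality holds only if $L^+=L(L^+\cap B)$.

In particular, if $E$, $A$ and $\iota$ are all unchanged, then $L^+\le T(L)$. It remains to count their changes along the chain.

All groups in the chain have the same invariant algebras. By 1, 2 and Lemma 7(a), the pair $(\mathrm{span}\,E,A)$ changes fewer than $h^2$ times. Between these changes, $\iota$ changes at most $(h^2+h)\lg J$ times, by 3 and (2). This gives $O(n\lg^5 (2n))=O(n^2)$ changes in all.

Finally, we show that each change of $E$ increases $|E|_p$. Suppose that $E\le E^+=E(L^+)$ and $|E|_p=|E^+|_p$. Let $Q$ be a component of $E^+$. Then $E\cap Q$ contains a Sylow $p$-subgroup of $Q$. Being subnormal in $L$, it has no nontrivial normal $p$-subgroup, and neither does its image in $Q/Z(Q)$. By (F4), $(E\cap Q)Z(Q)=Q$. Since $Q$ is perfect, $Q\le E$. Thus $E=E^+$. ■

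### 7.5 Proof of Theorem 4

Let $r=\mathrm{rk}(G)\ge 1$. By Lemma 5 it suffices to treat a product $S_1\times\cdots\times S_k$ of nonabelian simple groups that has rank at most $r$. Replace each factor of type (b) in (F2) by $\tilde S_i$, and call the resulting product $\Gamma$. Finite groups of scalars are cyclic, so $\mathrm{rk}(\Gamma)\le r+k\le2r$. We show that $\mathrm{pr}(\Gamma)=O(r)$. Let $H\le\Gamma$ be the target, and let $\pi_i$ be the projections. We apply Lemma 6 three times.

*Stage 1.* Use the maps $\pi_i$, with $T(L)=L$ for type (a) and $T(L)=\tilde S_i\cap\mathrm{span}\,L$ for type (b). In the second case each escape increases the dimension of the span, so (F2) gives $\ell=O(r)$ for both types. Let $U_i\ge\pi_i(H)$ be the envelopes obtained.

For type (a) we have $U_i=\pi_i(K)$. For type (b), $U_i$ and $\pi_i(K)$ have the same span, so they share a composition series on the underlying space. The factors of these series give $O(r^{3/2})$ representations $\rho_j$ of $\prod_iU_i$, each irreducible on $K$.

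*Stage 2.* Use the maps $\rho_j$. Let $T(L)$ consist of the invertible matrices whose conjugation action commutes with all of $\mathcal E(L)$. Each escape reduces $\mathcal E(L)$, so $\ell=O(r)$ by Lemma 7(b). By Lemma 7(c), all groups between $\rho_j(K)$ and $\rho_j(H)$ now have the same invariant algebras.

*Stage 3.* Use the maps $\rho_j$ with the rule of Lemma 8. By (F2), once more $\ell=O(r)$. We obtain groups $L_j\le\rho_j(K)$ such that $H$ lies in

$$U=\Bigl\{g\in\prod_iU_i:\ \rho_j(g)\in L_jN(L_j)\text{ for all }j\Bigr\}.$$

The three stages take $O(r)$ successful probes. By Lemma 5, it remains to show that $K$ is ample in $U$.

Let $R=\mathrm{Rad}(U)$, and let $M$ be a minimal normal subgroup of $U/R$. Let $M^*$ be the last term of the derived series of its preimage. Then $M^*$ is perfect and maps onto $M$. A normal subgroup of $U$ inside $M^*$ either lies in $R$ or has solvable quotient in $M^*$, and in the second case it equals $M^*$. Hence

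$$\text{every normal subgroup of } U \text{ either contains } M^* \text{ or centralizes } M. \tag{3}$$

Consider the maps $\rho_j$ together with the maps $\pi_i$ of type (a), all restricted to $U$. Their common kernel lies in a product of unipotent groups, so it is solvable. One of them, say $\varphi$, is therefore nontrivial on $M^*$. By (3), $\ker\varphi$ centralizes $M$. If $\varphi=\pi_i$, then $U=K\ker\varphi$, so $K$ induces all inner automorphisms of $M$.

Suppose that $\varphi=\rho_j$. Let $\hat E$ and $\hat N$ be the preimages in $U$ of $E=E(L_j)$ and $N=N(L_j)$. Both are normal in $U$, and

$$\hat E\le K\ker\varphi,\qquad U=K\hat N .$$

If $\hat E$ contains $M^*$, or if $\hat N$ centralizes $M$, then again $K$ induces all inner automorphisms of $M$.

By (3), the only other possibility is that $[M^*,\hat E]\le R$ and $M^*\le\hat N$. Then $[\varphi(M^*),E]$ is a solvable normal subgroup of $E$, so it is central in $E$. Since $E$ is perfect, the three subgroups lemma shows that $\varphi(M^*)$ centralizes $E$. By Lemma 8(a), $\varphi(M^*)$ is abelian. But it is perfect and nontrivial, a contradiction. ■

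## 8 Conclusions and Open Problems

We have shown that the cost of learning a subgroup is governed by the sizes of spanning sets. The agreement is exact for nilpotent groups, within one for solvable groups, and within a constant factor for all finite groups. A smallest spanning set is shattered [14], so the rank is at most the VC-dimension of the class of subgroups. The conjectured inequality $\mathrm{SDC}\le\mathrm{VCD}$ therefore holds for nilpotent groups. For solvable groups $\mathrm{SDC}\le\mathrm{VCD}+1$, and for all finite groups $\mathrm{SDC}=O(\mathrm{VCD})$.

The main question we leave open is whether $\mathrm{SDC}(G)\le\mathrm{rk}(G)+\beta$ for an absolute constant $\beta$. Theorem 3 shows that $\beta\ge1$ would be necessary, and the symmetric groups are a natural first case. We also do not know whether the extra mistake is needed for solvable groups of rank greater than two. Finally, if the target is promised to have $d$ generators, then $d$ mistakes suffice in a nilpotent group of any rank. It would be interesting to know which other groups admit a bound in terms of $d$ alone.

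## References

[1] L. Babai. On the length of subgroup chains in the symmetric group. *Communications in Algebra*, 14:1729–1736, 1986.

[2] S. Ben-David and N. Eiron. Self-directed learning and its relation to the VC-dimension and to teacher-directed learning. *Machine Learning*, 33:87–104, 1998.

[3] M. J. Collins. Modular analogues of Jordan's theorem for finite linear groups. *Journal für die reine und angewandte Mathematik*, 624:143–171, 2008.

[4] J. H. Conway, R. T. Curtis, S. P. Norton, R. A. Parker, and R. A. Wilson. *Atlas of Finite Groups*. Oxford University Press, 1985.

[5] P. Devulapalli and S. Hanneke. The dimension of self-directed learning. In *Algorithmic Learning Theory*, 2024. arXiv:2402.13400.

[6] W. Gaschütz. Zu einem von B. H. und H. Neumann gestellten Problem. *Mathematische Nachrichten*, 14:249–252, 1955.

[7] W. Gaschütz. Die Eulersche Funktion endlicher auflösbarer Gruppen. *Illinois Journal of Mathematics*, 3:469–476, 1959.

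[8] S. A. Goldman, R. L. Rivest, and R. E. Schapire. Learning binary relations and total orders. *SIAM Journal on Computing*, 22:1006–1034, 1993.

[9] S. A. Goldman and R. H. Sloan. The power of self-directed learning. *Machine Learning*, 14:271–294, 1994.

[10] D. Gorenstein, R. Lyons, and R. Solomon. *The Classification of the Finite Simple Groups, Number 3*. American Mathematical Society, 1998.

[11] R. M. Guralnick. On the number of generators of a finite group. *Archiv der Mathematik*, 53:521–523, 1989.

[12] R. M. Guralnick and P. H. Tiep. Decompositions of small tensor powers and Larsen's conjecture. *Representation Theory*, 9:138–208, 2005.

[13] B. Huppert. *Endliche Gruppen I*. Springer, 1967. (A source for the standard group theory used without citation.)

[14] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.

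[15] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning integer lattices. *SIAM Journal on Computing*, 21:240–266, 1992.

[16] L. G. Kovács. On finite soluble groups. *Mathematische Zeitschrift*, 103:37–39, 1968.

[17] C. Kuhlmann. On teaching and learning intersection-closed concept classes. In *EuroCOLT*, Lecture Notes in Computer Science 1572, 1999.

[18] M. Larsen and R. Pink. Finite subgroups of algebraic groups. *Journal of the American Mathematical Society*, 24:1105–1158, 2011.

[19] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[20] A. Lucchini. A bound on the number of generators of a finite group. *Archiv der Mathematik*, 53:313–317, 1989.

[21] A. Lucchini. A bound on the expected number of random elements to generate a finite group all of whose Sylow subgroups are $d$-generated. arXiv:1603.08098, 2016.

[22] A. Lucchini and M. Moscatiello. The expected number of elements to generate a finite group with $d$-generated Sylow subgroups. arXiv:1707.07193, 2017.

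[23] L. L. Scott. Representations in characteristic $p$. *Proceedings of Symposia in Pure Mathematics*, 37:319–331, 1980.

[24] G. M. Seitz. Flag-transitive subgroups of Chevalley groups. *Annals of Mathematics*, 97:27–56, 1973.
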